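\documentclass{amsart}

\usepackage{amsfonts,amssymb}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title[Monotonic convergence of Schr\"oder's method]{A power series criterion for the monotonic convergence of Schr\"oder's method of every order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider Schr\"oder's method of arbitrary order for an analytic system $F(y)=z$ with invertible derivative. Its iterates, expanded in the starting point and the first Newton correction, have nonnegative coefficients that increase from step to step if and only if $-(F')^{-1}F''$ has nonnegative Taylor coefficients. For a matrix equation $f(X)=A$, it follows that the method converges monotonically from all admissible starting $Z$-matrices commuting with $A$ if and only if $f''/f'$ is completely monotone. Besides the $p$th root, this covers the logarithm, the Lambert $W$ function and polynomials with only real critical points. For these polynomials, and for irreducible polynomial fixed point systems with nonnegative coefficients and a positive least solution, we find the exact worst-case linear rate for every order, singular cases included. We also obtain a sharp majorant condition for convergence that needs no sign assumptions.
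\end{abstract}

\maketitle

\section{Introduction}

Let $A=I-B$ with $B\ge 0$ and $\rho(B)<1$, and let $p\ge2$ be an integer. Both $A$ and its principal root $A^{1/p}$ are nonsingular $M$-matrices, and one would like an iteration for $A^{1/p}$ to stay in this class. Guo \cite{guo10} conjectured a sign property of the Taylor coefficients of the Newton and Halley iterates which guarantees this. Zi\c{e}tak \cite{ziet14} extended the conjecture to a family containing Schr\"oder's method \cite{schr70} of each order $m+1\ge2$. Guo's conjecture was proved by Lu and Guo \cite{lugu18}. The case of Schr\"oder's method was then proved by Guo and Lu \cite{gulu20}, with the help of a recursion from \cite{calo11}. They deduced that the iterates decrease from $X_0=I$ to $A^{1/p}$, and that $\|X_k-A^{1/p}\|\le\|B\|^{(m+1)^k}$ when $\|B\|<1$. Sign properties of this kind also underlie the entrywise accurate square root algorithms in \cite{bimm26}.

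The proof in \cite{gulu20} is a calculation with binomial coefficients, and it does not show which property of $x^p$ is responsible. The general theory of monotone iterations does not show this either. In the monotone Newton theorem \cite[Section 13.3]{orrh70} the residual keeps a fixed sign. The same is true of Newton's method for fixed point systems with nonnegative coefficients \cite{ekl10,etya09}, of its combinatorial versions \cite{dll82,pss12}, and of the higher order methods for $M$-matrix Riccati equations in \cite{guo13}. But for $p\ge3$ the first Newton residual $(I-B/p)^p-A$ can already have entries of both signs.

Here we identify the relevant property, for every order and any number of variables. For an analytic system $F(y)=z$ it is that
$$
\Gamma=-(F')^{-1}F''
$$
has nonnegative Taylor coefficients. Our results are as follows.

\begin{enumerate}
\item The condition is necessary and sufficient for the iterates, as power series in the starting point and the first Newton correction, to have nonnegative coefficients (Theorem \ref{sign}). These coefficients then increase with the number of steps and also with the order (Theorem \ref{order}).

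\item Let $f$ be analytic without critical points in a disk centered on the real axis, and real and increasing on its real diameter. Then Schr\"oder's method for $f(X)=A$ converges monotonically from every admissible start if and only if $f''/f'$ is completely monotone on the left half of that diameter (Theorem \ref{matrix}). An admissible start is a $Z$-matrix that commutes with $A$ and has a nonnegative Newton correction, subject to bounds on its diagonal and on the two spectra.

\item For polynomials $f$ of degree $p$ with only real critical points and a scalar start to the right of them, the estimate of \cite{gulu20} holds after scaling, with the additional factor $\kappa_{m,p}^k$ (Theorem \ref{poly}). Here
\begin{equation}\label{kappa}
\kappa_{m,p}=\prod_{j=1}^m\Bigl(1-\frac1{pj}\Bigr).
\end{equation}
The $p$th root attains this bound.

\item For polynomial fixed point systems with nonnegative coefficients, a positive least solution and an irreducible Jacobian there, the worst-case linear rate is $\kappa_{m,2}$ (Theorem \ref{msp}). The square root attains it. The case $m=1$ is due to Esparza, Kiefer and Luttenberger \cite{ekl10}.

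\item For an arbitrary analytic system, a majorant of $\Gamma$ gives a convergence condition that is sharp and independent of the order (Theorem \ref{major}). It contains the condition $\alpha<3-2\sqrt2$ on Smale's invariant obtained by Wang, Zheng and Han \cite{wzh90}.
\end{enumerate}

We take from \cite{gulu20} the idea of following the series $x_k(1-ax_k^{-p})$, which is $p$ times the Newton correction for $x^p=a$. The new ingredient is a linear differential equation for the Newton correction along a Schr\"oder step. Its forcing term is the tail of a series with nonnegative coefficients.

The necessity in (2) uses nonscalar starts, and it cannot be obtained from scalar starts alone. For $f(x)=-1/x$, $A=I-B$ and $X_0=-I$, the iterates $X_k=-\sum_{j<(m+1)^k}B^j$ decrease, although $f''/f'=-2/x$ is not completely monotone on any interval.

\section{Preliminaries}

Inequalities and absolute values of vectors and matrices are entrywise, and ``increasing'' is meant in the weak sense. For power series in any number of variables, $G\succeq0$ means that all coefficients of all entries of $G$ are nonnegative, and $G\preceq H$ means $H-G\succeq0$. Sums, products, derivatives and compositions of series $\succeq0$ are again $\succeq0$.

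Consider an analytic system in $N$ unknowns $x$ whose Jacobian at $x_0$ is invertible. The substitution $x=x_0+y$ or $x=x_0-y$, followed by multiplication by a constant matrix, brings it to the form
\begin{equation}\label{eq}
F(y)=z,\qquad F(0)=0,\quad F'(0)=I.
\end{equation}
Schr\"oder's method is invariant under these changes. We write $Y$ for the Taylor series at $0$ of the inverse of $F$, and define the matrices
$$
\Gamma(y)[w]=-F'(y)^{-1}F''(y)[w,\cdot\,],\qquad P(y,\eta)=F'(y+\eta)^{-1}F'(y).
$$
The condition $\Gamma\succeq0$ refers to the series of $\Gamma(y)[w]$ in $(y,w)$.

If $v$ is the Newton correction at $y$, then $z=F(y)+F'(y)v$. Expanding $Y$ about $F(y)$ gives
\begin{equation}\label{Ej}
Y(z)=y+\sum_{j=1}^\infty E_j(y,v),\qquad
E_j(y,v)=\frac1{j!}Y^{(j)}(F(y))\bigl[(F'(y)v)^j\bigr].
\end{equation}
Put $T_m=E_1+\dots+E_m$ for $m\ge1$. Schr\"oder's method of order $m+1$ is
\begin{equation}\label{schr}
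v_k=F'(y_k)^{-1}\bigl(z-F(y_k)\bigr),\qquad y_{k+1}=y_k+T_m(y_k,v_k).
\end{equation}
Since $E_1=v$ and $E_2=\frac12\Gamma(y)[v]v$, the cases $m=1$ and $m=2$ are the methods of Newton and Chebyshev.

We will use three differential equations. A dot denotes $d/dt$.

\begin{lem}\label{ode}
The series $\Pi(t)=P(y,t\eta)$ and $e(t)=\sum_{j\ge1}t^jE_j(y,v)$ satisfy
\begin{align}
\dot\Pi&=\Gamma(y+t\eta)[\eta]\,\Pi,& \Pi(0)&=I,\label{odeP}\\
\dot e&=P(y,e)v,& e(0)&=0.\label{odeE}
\end{align}
For any curve $\eta(t)$ with $\eta(0)=0$, the series
$$
w(t)=F'(y+\eta(t))^{-1}\bigl(F(y)+tF'(y)v-F(y+\eta(t))\bigr)
$$
satisfies
\begin{equation}\label{odeW}
\dot w=\Gamma(y+\eta)[\dot\eta]\,w+\bigl(P(y,\eta)v-\dot\eta\bigr),\qquad w(0)=0.
\end{equation}
\end{lem}

\begin{proof}
Along any curve $\eta(t)$,
$$
\frac{d}{dt}F'(y+\eta)^{-1}=\Gamma(y+\eta)[\dot\eta]\,F'(y+\eta)^{-1}.
$$
This gives \eqref{odeP} and \eqref{odeW}. Differentiating $F(y+e(t))=F(y)+tF'(y)v$ gives \eqref{odeE}.
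\end{proof}

By \eqref{odeP} and \eqref{odeE}, each $E_j(y,v)$ is a polynomial in $v$ and the derivatives of $\Gamma$ at $y$. Suppose that $\Gamma$ is holomorphic on a domain in $\mathbb C^N$ that is star-shaped about $0$. The linear equation \eqref{odeP} continues $P(0,y)$ to an invertible holomorphic matrix on that domain. Hence $F(y)=\int_0^1P(0,ty)^{-1}y\,dt$ continues there as well, with $F'$ invertible, and the step \eqref{schr} is defined at every point of the domain.

\section{Sign pattern of the coefficients of the iterates}

In this section the starting point $y_0=y$ and the first correction $v_0=v$ are independent variables, and $z=F(y)+F'(y)v$. Thus $y_k$, $v_k$ and $y_\infty=Y(z)$ are power series in $(y,v)$ without constant term.

\begin{lem}\label{PE}
If $\Gamma\succeq0$, then $P\succeq0$ and $E_j\succeq0$ for all $j$.
\end{lem}

\begin{proof}
Compare powers of $t$ in \eqref{odeP}. Each coefficient of $\Pi$ is a positive combination of products of earlier coefficients with terms of $\Gamma(y+t\eta)[\eta]$. So $P\succeq0$ by induction. The same argument then applies to \eqref{odeE}.
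\end{proof}

The main point is that the next Newton correction is again a nonnegative series. To compare different orders later, we allow the intermediate steps
$$
T=T_m+\theta E_{m+1},\qquad 0\le\theta\le1.
$$
Let $W(y,v)$ be the Newton correction at $y+T(y,v)$. With $\eta(t)=T(y,tv)$, the series $w(t)$ of Lemma \ref{ode} is $W(y,tv)$.

Since $\eta-e=O(t^{m+1})$, equation \eqref{odeE} shows that $P(y,\eta)v$ agrees with $\dot e$ up to and including the term in $t^m$. The forcing term in \eqref{odeW} is therefore
\begin{equation}\label{force}
P(y,\eta)v-\dot\eta=(1-\theta)(m+1)t^mE_{m+1}(y,v)+\bigl\{P(y,\eta)v\bigr\}_{>m},
\end{equation}
where $\{\cdot\}_{>m}$ retains the terms of degree greater than $m$ in $t$. In particular $w=O(t^{m+1})$.

If $\Gamma\succeq0$, then Lemma \ref{PE} shows that $\eta$, $\dot\eta$ and the right side of \eqref{force} are $\succeq0$. Comparing powers of $t$ in \eqref{odeW} now gives $w\succeq0$ by induction. This proves the next lemma.

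\begin{lem}\label{key}
Every term of $W(y,v)$ has degree at least $m+1$ in $v$. If $\Gamma\succeq0$, then $W\succeq0$.
\end{lem}

For the $p$th root we have $F(y)=(1-(1-y)^p)/p$ and $\Gamma(y)=(p-1)/(1-y)$. With $\theta=0$, the series $pW(0,t/p)$ is then the function $g(t)$ whose coefficients are computed in \cite[Section 3]{gulu20}.

\begin{thm}\label{sign}
Let $F$ be real analytic and normalized as in \eqref{eq}, and fix $m\ge1$. Every term of $y_\infty-y_k$ has degree at least $(m+1)^k$ in $v$. Moreover, the following statements about series in $(y,v)$ are equivalent:
\begin{enumerate}
\item[(a)] $\Gamma\succeq0$;
\item[(b)] $v_k\succeq0$ and $0\preceq y_k\preceq y_k+v_k\preceq y_{k+1}\preceq y_\infty$ for all $k\ge0$;
\item[(c)] $y_2\succeq0$.
\end{enumerate}
\end{thm}

\begin{proof}
Take $\theta=0$, so that $v_{k+1}=W(y_k,v_k)$. By Lemma \ref{key}, every term of $v_k$ has degree at least $(m+1)^k$ in $v$. Applying \eqref{Ej} at $y_k$ gives
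\begin{equation}\label{rest}
y_\infty-y_k=\sum_{j=1}^\infty E_j(y_k,v_k),
\end{equation}
which proves the first assertion.

Assume (a). Lemmas \ref{PE} and \ref{key} give $y_k\succeq0$ and $v_k\succeq0$ by induction. All summands in \eqref{rest} are then $\succeq0$. The first is $v_k$, and the first $m$ add up to $y_{k+1}-y_k$. This proves (b), and (b) contains (c).

Assume (c). Since $(m+1)^2>2$, the part of $y_2$ that is quadratic in $v$ equals that of $y_\infty$, namely $\frac12\Gamma(y)[v]v$. The bilinear map $(a,b)\mapsto\Gamma(y)[a]b$ is symmetric, so its entries are positive multiples of the coefficients of this quadratic map. Hence (a) holds.
\end{proof}

Under the same condition, raising the order can only improve a coefficient.

\begin{thm}\label{order}
Suppose that $\Gamma\succeq0$, and let $y_k^{(m)}$ be the iterates of the method of order $m+1$. Then $y_k^{(m)}\preceq y_k^{(m+1)}$ for all $k\ge0$ and $m\ge1$.
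\end{thm}

\begin{proof}
For fixed $z$, one step maps a point $u$ to
$$
S_m(u)=\sum_{j=0}^m\frac1{j!}Y^{(j)}(F(u))\bigl[(z-F(u))^j\bigr].
$$
The derivative of this sum telescopes. If $v(u)$ is the Newton correction at $u$, we get
$$
S_m'(u)a=\frac1{m!}Y^{(m+1)}(F(u))\bigl[(z-F(u))^m,F'(u)a\bigr]=(\partial_vE_{m+1})(u,v(u))\,a.
$$
Now iterate $(1-\theta)S_m+\theta S_{m+1}$. The coefficients of the resulting series $y_k$ and $v_k$ are polynomials in $\theta$, and they are nonnegative for $0\le\theta\le1$ by Lemmas \ref{PE} and \ref{key}. We have $\partial_\theta y_0=0$ and
$$
\partial_\theta y_{k+1}=E_{m+1}+\bigl((1-\theta)\,\partial_vE_{m+1}+\theta\,\partial_vE_{m+2}\bigr)\partial_\theta y_k,
$$
where the $E_j$ and their derivatives are taken at $(y_k,v_k)$. So $\partial_\theta y_k\succeq0$ by induction. Integration over $0\le\theta\le1$ completes the proof.
\end{proof}

When $N=1$, the implication from (a) to (b) in Theorem \ref{sign} also holds for Halley's step $T=v/(1-\Gamma(y)v/2)$. Indeed, $\eta(t)=T(y,tv)$ then satisfies
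$$
\dot\eta=\bigl(1+\tfrac12\Gamma(y)\eta\bigr)^2v\preceq\exp(\Gamma(y)\eta)\,v\preceq\exp\Bigl(\int_0^\eta\Gamma(y+u)\,du\Bigr)v=P(y,\eta)v,
$$
so the forcing term in \eqref{odeW} is again $\succeq0$. This extends the corresponding result for the $p$th root in \cite{lugu18}.

\section{Convergence and error estimates}

We now start at $y_0=0$, so that $v_0=z$, and write $y_k(z)$ for $y_k(0,z)$. Let $\Omega\subset\mathbb C^N$ be the interior of the set on which the Taylor series of $\Gamma$ converges absolutely.

\begin{thm}\label{conv}
Suppose that $\Gamma\succeq0$, and that the series $Y$ converges at a point $r\ge0$ with $Y(r)\in\Omega$. If $|z|\le\beta r$ with $0\le\beta\le1$, then the iterates \eqref{schr} are defined and equal $y_k(z)$. They converge to the solution $Y(z)$, and
$$
|Y(z)-y_k(z)|\le\beta^{(m+1)^k}\bigl(Y(r)-y_k(r)\bigr).
$$
If also $z\ge0$, they increase with $k$ and with $m$.
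\end{thm}

\begin{proof}
The maps $F$ and $F'$ and the coefficients of $T_m$ are holomorphic on the complete Reinhardt domain $\Omega$. Their Taylor series thus converge absolutely at $Y(r)$. Since $0\preceq y_k\preceq Y$ and $0\preceq v_k\preceq Y$, the formal identities \eqref{schr} and $F(Y)=z$ may be evaluated at $z$. The other claims follow term by term from Theorems \ref{sign} and \ref{order}.
\end{proof}

In one variable the range of convergence is explicit. Let $\Gamma\succeq0$ converge for $|y|<\sigma$, where $0<\sigma\le\infty$. Then $F(y)=\int_0^y\exp\bigl(-\int_0^u\Gamma\bigr)du$, and we put
\begin{equation}\label{R}
R=\int_0^\sigma\exp\Bigl(-\int_0^u\Gamma\Bigr)du.
\end{equation}
This number is finite if $\Gamma\ne0$.

\begin{lem}\label{scalar}
In this situation $Y$ converges for $|z|<R$ and maps $[0,R)$ onto $[0,\sigma)$. If $\Gamma\ne0$ and $\sigma<\infty$, then $y_k(R)<Y(R)=\sigma$ for all $k$.
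\end{lem}

\begin{proof}
The inverse of $F:[0,\sigma)\to[0,R)$ is real analytic, and $Y\succeq0$. By Pringsheim's theorem the radius of convergence of $Y$ is at least $R$. Letting $z$ increase to $R$ gives $Y(R)=\sigma$.

If $\Gamma\ne0$, then $Y'=P(0,Y)\succeq cY^j$ for some $c>0$ and $j\ge1$, so $Y$ is not a polynomial. Fix $0<r<R$ and suppose that $y_k(r)<Y(r)$, as is true for $k=0$. Then $y_{k+1}(r)$ is the value at $r$ of a Taylor polynomial of $Y$ about $F(y_k(r))\in[0,r)$. Hence $y_{k+1}(r)<Y(r)$. Thus $Y-y_k$ is a nonzero series $\succeq0$ for every $k$, and $y_k(R)<Y(R)$.
\end{proof}

The residual obeys a bound that depends on $F$ only through $R$. In particular, it decreases at a fixed linear rate however close $r$ is to $R$.

\begin{thm}\label{resid}
Let $N=1$, $\Gamma\succeq0$, $\Gamma\ne0$ and $0<r<R$. The residuals $\delta_k=r-F(y_k(r))$ satisfy
$$
0\le\delta_{k+1}\le\frac{\delta_k^{m+1}}{(m+1)(R-r+\delta_k)^m}\le\frac{\delta_k}{m+1}.
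$$
The constant $1/(m+1)$ in the first upper bound cannot be reduced.
\end{thm}

\begin{proof}
For $0\le y<\sigma$, the function $\eta\mapsto(F(y+\eta)-F(y))/F'(y)$ satisfies the same assumptions, with $\Gamma(y+\cdot)$, $\sigma-y$ and $(R-F(y))/F'(y)$ in place of $\Gamma$, $\sigma$ and $R$. Its residuals are those of $F$ divided by $F'(y)$. So it is enough to treat $k=0$.

The derivative of $F'(Y(t))$ is $-\Gamma(Y(t))$. Hence $F'(Y)=1-q$ with $q\succeq0$ and $q(0)=0$, and $Y'=1+qY'$. The polynomial $y_1'$ consists of the terms of $Y'$ of degree less than $m$. It follows that
$$
K=1-F'(Y)y_1'=1-y_1'+qy_1'
$$
consists of the terms of $qy_1'$ of degree at least $m$. So $K\succeq0$. As $K\le1$ on $[0,R)$, we obtain $K(t)\le(t/R)^m$ there. Since $F'$ decreases and $y_1\le Y$,
$$
0\le\delta_1=\int_0^r\bigl(1-F'(y_1)y_1'\bigr)dt\le\int_0^rK\,dt\le\frac{r^{m+1}}{(m+1)R^m}.
$$
For $F(y)=1-e^{-y}$ and $\sigma=\infty$ we have $R=1$, and $\delta_1\sim r^{m+1}/(m+1)$ as $r\to0$.
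\end{proof}

Scalar equations with $\Gamma\succeq0$ are also the extreme cases among all analytic systems. In the next theorem $\mathbb C^N$ has an arbitrary norm, and multilinear maps have the induced norms.

\begin{thm}\label{major}
Let $F$ be holomorphic near $0\in\mathbb C^N$ and normalized as in \eqref{eq}. Suppose that $\|\Gamma^{(j)}(0)\|\le j!\,\gamma_j$ for all $j\ge0$, where $\hat\Gamma(u)=\sum_j\gamma_ju^j$ converges for $|u|<\sigma$. Let $\hat F$, $\hat Y$, $\hat y_k$ and $R$ belong to the scalar equation determined by $\hat\Gamma$ as in \eqref{R}. If $r=\|z\|<R$, then for every $m$ the iterates \eqref{schr} with $y_0=0$ stay in the ball $\|y\|<\sigma$, to which $F$ continues. They converge to a solution $Y(z)$, and
$$
\|Y(z)-y_k\|\le\hat Y(r)-\hat y_k(r).
$$
Neither $R$ nor the error bound can be improved, for any $m$ and $\hat\Gamma$.
\end{thm}

\begin{proof}
Write $G\ll g$ if the homogeneous parts of a series $G$ in $z$ satisfy $\|G_n(z)\|\le g_n\|z\|^n$, where the $g_n$ are the coefficients of $g$. For series that also involve $t$, require this for each power of $t$. The relation is preserved by sums, products, integration in $t$ and the operation $\{\cdot\}_{>m}$. If $y\ll\hat y$ and $a\ll\hat a$, with no constant term in $\hat y$, then the hypothesis gives $\Gamma(y)[a]\ll\hat\Gamma(\hat y)\hat a$.

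Let $y\ll\hat y$, $\eta\ll\hat\eta$ and $v\ll\hat v$, all without constant terms. Solving \eqref{odeP} term by term gives $P(y,\eta)\ll\hat P(\hat y,\hat\eta)$. Then \eqref{odeE} gives $E_j(y,v)\ll\hat E_j(\hat y,\hat v)$. The right side of \eqref{force} contains no subtraction, so \eqref{odeW} gives $W(y,v)\ll\hat W(\hat y,\hat v)$. By induction on $k$ and \eqref{rest},
$$
y_k\ll\hat y_k,\qquad v_k\ll\hat v_k,\qquad Y-y_k\ll\hat Y-\hat y_k.
$$
By Lemma \ref{scalar} these series converge for $\|z\|<R$, and $y_k$ and $Y$ take values in $\|y\|<\sigma$. The identities \eqref{schr} and $F(Y)=z$ persist by analytic continuation. This proves convergence and the bound.

For $F=\hat F$ and $0\le z<R$ the bound is an equality. For $F=\hat F$ and $z>R$, every step from $[0,\sigma)$ satisfies $y_{k+1}-y_k\ge v_k\ge z-R$, so the iterates cannot converge within the ball.
\end{proof}

The customary hypothesis is a bound $\|F^{(j)}(0)\|\le H^{(j)}(0)$ for $j\ge2$, where $H(0)=H'(0)=0$. It allows the choice $\hat\Gamma=H''/(1-H')$, for which $\hat F(u)=u-H(u)$. With $H=u^2/(1-u)$ this gives the constant $R=3-2\sqrt2$ of \cite{wzh90}. Bounding $\Gamma$ directly can give much more. For $F(y)=1-e^{-y}$ the best $H$ yields $R=2\ln2-1$, whereas $\hat\Gamma=1$ yields the exact radius $1$.

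\section{Schr\"oder's method for the matrix equation $f(X)=A$}

Let $s\in\mathbb R$ and $0<\sigma\le\infty$. Throughout this section $f$ is holomorphic in the disk $|x-s|<\sigma$ and real for real $x$, the derivative $f'$ has no zero in the disk, and $f'(s)>0$. Let $\ell\ge-\infty$ be the limit of $f(x)$ as $x$ decreases to $s-\sigma$. With $x=s-y$, the normalization \eqref{eq} is
$$
F(y)=\frac{f(s)-f(s-y)}{f'(s)},\qquad \Gamma(y)=\frac{f''(s-y)}{f'(s-y)},\qquad R=\frac{f(s)-\ell}{f'(s)}.
$$
So $\Gamma\succeq0$ if and only if $f''/f'$ is completely monotone on $(s-\sigma,s]$, that is,
\begin{equation}\label{cm}
(-1)^j(f''/f')^{(j)}(x)\ge0\qquad(j\ge0,\ s-\sigma<x\le s).
\end{equation}
For a starting matrix that commutes with $A$, Schr\"oder's method reads
\begin{equation}\label{mschr}
V_k=f'(X_k)^{-1}\bigl(f(X_k)-A\bigr),\qquad X_{k+1}=X_k-T_m(sI-X_k,V_k).
\end{equation}

A $Z$-matrix is a real matrix with nonpositive off-diagonal entries. Let $\mathcal Z$ be the set of $Z$-matrices $sI-U$, of any size, with $U\ge0$ and $\rho(U)<\sigma$. For $s=\sigma=1$ these are the nonsingular $M$-matrices with diagonal entries at most $1$. We call a pair $(A,X_0)$ of real matrices \emph{admissible} if
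$$
X_0\in\mathcal Z,\qquad AX_0=X_0A,\qquad V_0\ge0,
$$
and every real eigenvalue of $A$ exceeds $\ell$. For example, when $\ell$ is finite, $(A,sI)$ is admissible exactly when $A\le f(s)I$ and $A-\ell I$ is a nonsingular $M$-matrix.

\begin{thm}\label{matrix}
For $f$ as above and any fixed $m\ge1$, the following are equivalent:
\begin{enumerate}
\item[(a)] $f$ satisfies \eqref{cm};
\item[(b)] for every admissible pair of every size, the iterates \eqref{mschr} are defined, belong to $\mathcal Z$, and decrease to a solution $X\in\mathcal Z$ of $f(X)=A$;
\item[(c)] for every admissible pair of every size for which $X_2$ is defined, $X_2$ is a $Z$-matrix.
\end{enumerate}
When these hold, each $X_k$ also decreases as $m$ increases.
\end{thm}

\begin{proof}
Assume (a). Let $\mathcal D\subset\mathbb C^2$ be the interior of the set on which $y_\infty(|y|,|v|)<\sigma$, the left side being summed as a series of nonnegative terms. By Theorem \ref{sign}, the series $y_k$, $v_k$ and $y_\infty$ are holomorphic on $\mathcal D$, and $|y_k|,|y_\infty|<\sigma$ there. The identities \eqref{schr} and $F(y_\infty)=F(y)+F'(y)v$ hold on $\mathcal D$ by analytic continuation.

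Suppose that
\begin{equation}\label{pair}
0\le\bar y<\sigma,\qquad\bar v\ge0,\qquad\bar z=F(\bar y)+F'(\bar y)\bar v<R.
\end{equation}
Then \eqref{Ej} and Lemma \ref{scalar} give $y_\infty(\bar y,\bar v)=Y(\bar z)<\sigma$. The conditions \eqref{pair} survive a small increase of $\bar y$ and $\bar v$. Therefore $\mathcal D$ contains all $(y,v)$ with $|y|\le\bar y$ and $|v|\le\bar v$.

Let $(A,X_0)$ be admissible, and put $U=sI-X_0$ and $V=V_0$. These are commuting nonnegative matrices, and
\begin{equation}\label{Z}
F(U)+F'(U)V=\bigl(f(s)I-A\bigr)/f'(s).
\end{equation}
Permute $U+V$ to block triangular form with irreducible diagonal blocks, counting every $1\times1$ block as irreducible. Then $U$ and $V$ have the same block form, and their corresponding diagonal blocks commute.

The Perron vector of a diagonal block of $U+V$ spans an eigenspace of that block. It is thus a positive eigenvector of the corresponding blocks of $U$ and $V$, and its eigenvalues $\bar y$ and $\bar v$ are their spectral radii. The number $F(\bar y)+F'(\bar y)\bar v$ is a real eigenvalue of \eqref{Z}, so it is less than $R$. Hence \eqref{pair} holds for each block, and all joint eigenvalues of $(U,V)$ lie in $\mathcal D$.

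We may therefore substitute $(U,V)$ into the series and identities above. This gives
$$
X_k=sI-y_k(U,V)\in\mathcal Z,\qquad X=sI-y_\infty(U,V)\in\mathcal Z,\qquad f(X)=A.
$$
Theorem \ref{sign} shows that $X_k$ decreases to $X$, which proves (b). Theorem \ref{order} gives the last assertion.

Clearly (b) implies (c). Assume (c), and let $J_n$ be the nilpotent Jordan block of order $n$. Put
$$
U=J_n\otimes I_3,\qquad V=I_n\otimes J_3,\qquad X_0=sI-U,\qquad A=f(X_0)-f'(X_0)V.
$$
The only eigenvalue of $A$ is $f(s)$, so the pair is admissible. As $U$ and $V$ are nilpotent, $X_2$ is defined and equals $sI-y_2(U,V)$. The first row of $y_2(U,V)$ lists the coefficients of $y^iv^j$ in $y_2$ for $i<n$ and $j<3$. Those with $j=2$ lie off the diagonal, and they are the first $n$ coefficients of $\Gamma/2$. Since $n$ is arbitrary, $\Gamma\succeq0$.
\end{proof}

Condition \eqref{cm} holds in each of the following cases, for any $s$ in the stated interval and with $s-\sigma$ equal to its left endpoint.
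$$
\begin{array}{lll}
f(x)& f''(x)/f'(x)&\text{interval}\\ \hline
x^p,\ p>1\text{ real}&(p-1)/x&(0,\infty)\\
e^x&1&(-\infty,\infty)\\
xe^x&1+1/(1+x)&(-1,\infty)\\
\cosh x&1+2\sum_{j\ge1}e^{-2jx}&(0,\infty)\\
\int\prod_j(x-\xi_j)\,dx,\ \xi_j\text{ real}&\sum_j1/(x-\xi_j)&(\max_j\xi_j,\infty)
\end{array}
$$
The second and third rows give the matrix logarithm and the matrix Lambert $W$ function. Convexity of $f$ is not enough. For $f(x)=x+x^3$ the poles of $f''/f'$ are not real, so by Pringsheim's theorem \eqref{cm} fails for every $s$.

For a scalar start we can also treat matrices without sign structure. Suppose that $f$ satisfies \eqref{cm} and is not affine, so that $\ell$ is finite, and write
\begin{equation}\label{AB}
A=f(s)I-(f(s)-\ell)B,\qquad X_0=sI.
\end{equation}
Matrix norms below are submultiplicative.

\begin{cor}\label{est}
Let $f$ be as just stated and let $B$ be complex. Suppose that $\rho(B)<1$, or that $\sigma<\infty$ and $\|B\|\le1$. Then the iterates \eqref{mschr} are defined and converge to $X=sI-Y(RB)$, which solves $f(X)=A$ if $\rho(B)<1$ or $f$ is a polynomial. Moreover:
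\begin{enumerate}
\item[(i)] If $\|B\|<1$ and $r=R\|B\|$, then $\|X_k-X\|\le Y(r)-Y(r-\delta_k)$, with $\delta_k$ as in Theorem \ref{resid}.
\item[(ii)] If $\sigma<\infty$ and $\|B\|\le1$, then $\|X_k-X\|\le\bigl(\sigma-y_k(R)\bigr)\|B\|^{(m+1)^k}$.
\item[(iii)] If $\sigma<\infty$, $B$ is real and $\rho(|B|)<1$, then each $X_k-(s-\sigma)I$ is a nonsingular $H$-matrix with positive diagonal.
\end{enumerate}
\end{cor}

\begin{proof}
If $\rho(B)<1$, substitute $RB$ into the scalar identities, which hold for $|z|<R$. This gives $X_k=sI-y_k(RB)$ and $f(X)=A$. If $\sigma<\infty$ and $\|B\|\le1$, apply this to $\beta B$ and let $\beta$ increase to $1$. The iteration remains defined in the limit because $\|y_k(RB)\|\le y_k(R)<\sigma$ by Lemma \ref{scalar}.

Now $X_k-X=(Y-y_k)(RB)$, so convergence, (i) and (ii) follow from Theorem \ref{sign}. In (iii) the matrix in question is $\sigma I-y_k(RB)$. Here $|y_k(RB)|\le Y(R|B|)$, and the latter matrix has spectral radius less than $\sigma$.
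\end{proof}

Among the polynomials of a given degree with real critical points, the constant in (ii), relative to $\sigma$, is largest for the pure power.

\begin{thm}\label{poly}
Let $f$ be a real polynomial of degree $p\ge2$ with positive leading coefficient and only real critical points. Let $\xi$ be the largest of them, let $s>\xi$, and take $\sigma=s-\xi$, so that $\ell=f(\xi)$. If $\|B\|\le1$ in \eqref{AB}, then
$$
\|X_k-X\|\le(s-\xi)\,\kappa_{m,p}^{\,k}\,\|B\|^{(m+1)^k},
$$
with $\kappa_{m,p}$ given by \eqref{kappa}. Equality holds for $f(x)=x^p$ and the scalar $B=1$.
\end{thm}

\begin{proof}
By Corollary \ref{est} it suffices to show that $\sigma-y_{k+1}(R)\le\kappa_{m,p}(\sigma-y_k(R))$. The numbers $s-y_k(R)>\xi$ are the scalar iterates for $f(x)=f(\xi)$. Since $s>\xi$ is arbitrary, we may take $k=0$, and after rescaling $x$ we may take $\sigma=1$. Then $F'(y)=\prod_{j=1}^{p-1}(1-y/c_j)$ with all $c_j\ge1$. Consequently
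\begin{align*}
\mu(y):=\frac{F(1)-F(y)}{(1-y)F'(y)}
&=\int_0^1\frac{F'(1-\lambda(1-y))}{F'(y)}\,d\lambda\\
&=\int_0^1\prod_{j=1}^{p-1}\Bigl(\lambda+(1-\lambda)\frac{c_j-1}{c_j-y}\Bigr)d\lambda\ \succeq\ \frac1p.
\end{align*}
Put $G(t)=Y(Rt)$ and $Q(t)=(1-G(t))/(1-t)=\sum_jQ_jt^j$. Since $G\succeq0$ and $G(1)=1$, the number $Q_j$ is the sum of the coefficients of $G$ of degree greater than $j$. So $Q\succeq0$, $Q_0=1$ and $Q_m=1-y_1(R)$.

From $F(1)-F(G)=R(1-t)$ and $F'(G)G'=R$ we get $G'=\mu(G)Q\succeq Q/p$. Therefore
$$
(1-t)Q'=Q-G'\preceq(1-1/p)Q.
$$
The coefficients of $t^{j-1}$ give $jQ_j\le(j-1/p)Q_{j-1}$, and so $Q_m\le\kappa_{m,p}$. For $f(x)=x^p$ all $c_j$ equal $1$, and each of these inequalities is an equality.
\end{proof}

For $f(x)=x^p$, the proof in \cite{gulu20} gives the constant $\kappa_{(m+1)^k-1,p}$ in place of $\kappa_{m,p}^k$. For the square root and Newton's method these are about $(\pi2^k)^{-1/2}$ and exactly $2^{-k}$, respectively.

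\section{Schr\"oder's method for systems with nonnegative coefficients}

Let $\Phi:\mathbb R^N\to\mathbb R^N$ be a polynomial map with nonnegative coefficients. If $x=\Phi(x)$ has a nonnegative solution, then the fixed point iteration from $0$ increases to a least one, $x^*$. The same argument shows that $x^*\le u$ whenever $u\ge0$ and $\Phi(u)\le u$.

When $\rho(\Phi'(0))<1$ we have $\Gamma=(I-\Phi')^{-1}\Phi''\succeq0$, so Theorems \ref{sign} and \ref{order} apply. For this class monotonicity in $k$ is also elementary, because the residual keeps its sign. The point of the next theorem is the rate, which holds even if $I-\Phi'(x^*)$ is singular. Measuring the error against a Perron vector of $\Phi'(x^*)$ is an idea from \cite{ekl10}. Reading such a system as a branching process is standard; see \cite{etya09}.

\begin{thm}\label{msp}
Suppose that $x^*$ exists and is positive, and that $\Phi'(x^*)$ is irreducible. Let $d$ be a Perron vector of $\Phi'(x^*)$ with $d\ge x^*$. Apply Schr\"oder's method to $x-\Phi(x)=0$ from $x_0=0$, stopping if $x^*$ is reached. Then the iterates are defined and increasing, and
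$$
0\le x^*-x_k\le\kappa_{m,2}^{\,k}\,d,\qquad\kappa_{m,2}=\binom{2m}{m}4^{-m}.
$$
The upper bound is attained for $\Phi(x)=(1+x^2)/2$ and $d=1$.
\end{thm}

We first prove an extremal property of the series $S(t)=1-\sqrt{1-t}$. For a series $g$, let $\tau_m(g)$ be the sum of its coefficients of degree greater than $m$.

\begin{lem}\label{tail}
Let $H\succeq0$ be a polynomial map with no terms of degree less than $2$, and let $z\ge0$. Let $G(t)\succeq0$ be the series with $G=tz+H(G)$ and $G(0)=0$. Suppose that $b=G(1)$ is finite, and that $b\le d$ and $H'(b)d\le d$. Then $\tau_m(G)\le\kappa_{m,2}\,d$ for all $m\ge1$.
\end{lem}

\begin{proof}
The series $S$ generates a probability distribution on the positive integers. Put $\psi_m(j)=\tau_m(S^j)$ for integers $j,m\ge0$, and extend $\psi_m$ to $[0,\infty)$ by linear interpolation. Then $\psi_m$ is increasing and $\psi_m(0)=0$. It is also concave. Indeed,
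$$
S^{j+2}-2S^{j+1}+S^j=(1-t)S^j,
$$
and $\tau_m$ of the right side is minus the coefficient of $t^m$ in $S^j$. Hence $\psi_m(a)\le a\psi_m(1)=a\kappa_{m,2}$ for $a\ge1$.

If $b_i=0$, then $G_i=0$. We discard such indices and set the corresponding variables to zero. For the others, write $H_i(y)=\sum_\nu h_{i\nu}y^\nu$ and put
$$
g_i=G_i/b_i,\qquad a_i=d_i/b_i\ge1,\qquad \pi_{i\nu}=h_{i\nu}b^\nu/b_i.
$$
Each $g_i$ generates a probability distribution on the positive integers. The hypotheses give
\begin{equation}\label{branch}
g_i=\frac{z_i}{b_i}\,t+\sum_\nu\pi_{i\nu}g^\nu,\qquad
\sum_\nu\pi_{i\nu}\le1,\qquad
\sum_\nu\pi_{i\nu}\,(\nu\cdot a)\le a_i.
\end{equation}
We claim that $\tau_m(g_i)\le\psi_m(a_i)$ for all $i$ and all $m\ge0$. This will prove the lemma. For $m=0$ both sides equal $1$. Let $m\ge1$, and assume the claim for all smaller values.

The product $g^\nu$ generates a sum $L_1+\dots+L_n$ of $n\ge2$ independent positive integer random variables, where $L_l$ is generated by some $g_{i_l}$. Because $n\ge2$, the event that this sum exceeds $m$ is unchanged when each $L_l$ is replaced by $\min(L_l,m)$.

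Choose independent random integers $N_l\in\{\lfloor a_{i_l}\rfloor,\lceil a_{i_l}\rceil\}$ with means $a_{i_l}$. Let $L_l'$ be the sum of $N_l$ variables generated by $S$, all choices being independent. Then $\Pr(L_l'>j)=\psi_j(a_{i_l})$ for every $j\ge0$. By the induction hypothesis, $\min(L_l,m)$ is stochastically at most $L_l'$. Using Jensen's inequality, we obtain
$$
\tau_m(g^\nu)\le\Pr(L_1'+\dots+L_n'>m)=\mathbb E\,\psi_m(N_1+\dots+N_n)\le\psi_m(\nu\cdot a).
$$
Finally, \eqref{branch} and a second use of Jensen's inequality, with the remaining mass placed at $0$, give
$$
\tau_m(g_i)\le\sum_\nu\pi_{i\nu}\psi_m(\nu\cdot a)\le\psi_m(a_i).\qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{msp}]
We have $\rho(\Phi'(x^*))\le1$. Otherwise $u=x^*-\varepsilon d$ would satisfy $u\ge0$ and $\Phi(u)\le u$ for small $\varepsilon>0$, contrary to the minimality of $x^*$. So $\Phi'(x^*)d\le d$.

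Suppose that the current iterate $x\ne x^*$ satisfies
\begin{equation}\label{ind}
0\le x\le x^*,\qquad\delta:=\Phi(x)-x\ge0,\qquad b:=x^*-x\le\lambda d.
\end{equation}
This holds for $x_0$ with $\lambda=1$. The polynomial $\tilde H(y)=\Phi(x+y)-\Phi(x)-\Phi'(x)y$ is $\succeq0$, and
$$
b=\delta+\Phi'(x)b+\tilde H(b).
$$
If $\rho(\Phi'(x))\ge1$, then irreducibility forces $\Phi'(x)=\Phi'(x^*)$, with spectral radius $1$. Multiplying the last equation by a positive left Perron vector would then give $\delta=0$, and hence $x=x^*$. Thus $K=(I-\Phi'(x))^{-1}$ exists and is nonnegative.

Put $z=K\delta$ and $H=K\tilde H$. Then $b=z+H(b)$, and
$$
H'(b)d=K\bigl(\Phi'(x^*)-\Phi'(x)\bigr)d\le d.
$$
The series $G$ of Lemma \ref{tail} is the coefficientwise increasing limit of the iteration $G\mapsto tz+H(G)$ started at $0$. So $G(1)\le b$ and $x+G(1)$ is a fixed point of $\Phi$, which gives $G(1)=b$.

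The next iterate is $x^+=x+T(1)$, where $T$ is the Taylor polynomial of $G$ of degree $m$. So $x\le x^+\le x^*$. Lemma \ref{tail}, applied with $\lambda d$, gives
$$
x^*-x^+=\tau_m(G)\le\kappa_{m,2}\lambda d.
$$
Truncating $(I-\Phi'(x))G=t\delta+\tilde H(G)$ at degree $m$ shows that $\Phi(x^+)-x^+=\tau_m(\tilde H(T))\ge0$. Hence \eqref{ind} holds for $x^+$ with $\kappa_{m,2}\lambda$ in place of $\lambda$, and the bound follows by induction. For $\Phi(x)=(1+x^2)/2$ the equation is $(1-x)^2=0$, which is the case of equality in Theorem \ref{poly} with $p=2$.
\end{proof}

An example is the Riccati equation $XCX-XD-AX+B=0$, where $\left[\begin{smallmatrix}D&-C\\-B&A\end{smallmatrix}\right]$ is an irreducible $M$-matrix, singular or not. Its least nonnegative solution $X^*$ is positive, and $A-X^*C$ and $D-CX^*$ are irreducible; see \cite{guhi07}. Dividing entry $(i,j)$ of the equation by $a_{ii}+d_{jj}$ therefore gives a system to which Theorem \ref{msp} applies, for every order.

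We end with coupled root equations, which in general belong to neither of the two classes treated above.

\begin{cor}
Let $p_i>1$ be real, let $b>0$ and $C\ge0$, and put
$$
G_i(x)=x_i^{p_i}-(Cx)_i-b_i\qquad(1\le i\le N).
$$
If $x_0>0$ and $G(x_0)\ge0$, then for every $m$ the Schr\"oder iterates for $G(x)=0$ decrease from $x_0$ to a positive solution.
\end{cor}

\begin{proof}
Put $x=x_0-y$ and $D(x)=\operatorname{diag}(p_ix_i^{p_i-1})$. Let $\mathcal K$ be the set of $y\ge0$ for which $x>0$ and $G(x)\ge0$. It is compact, since $x_i^{p_i}\ge b_i$ on it. On $\mathcal K$ we have $Cx<D(x)x$, so $\rho(D(x)^{-1}C)<1$. Now
$$
\Gamma(y)[w]=\bigl(I-D(x)^{-1}C\bigr)^{-1}\operatorname{diag}\bigl((p_i-1)w_i/x_i\bigr).
$$
Negative powers of $x_i$ are $\succeq0$ as series in $y$. The Neumann series thus shows that $\Gamma\succeq0$ and $\mathcal K\subset\Omega$.

In the normalization \eqref{eq} we have $z=(D(x_0)-C)^{-1}G(x_0)\ge0$. As long as the series $Y(tz)$ converges and stays in $\Omega$, it satisfies $G(x_0-Y(tz))=(1-t)G(x_0)$. So it cannot leave $\mathcal K$ while $0\le t\le1$. If its radius of convergence were at most $1$, it would have a limit in $\mathcal K$ at that radius, and the inverse function theorem would continue it analytically. This contradicts Pringsheim's theorem. Hence $Y(z)\in\mathcal K$, and Theorem \ref{conv} applies.
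\end{proof}

\begin{thebibliography}{99}

\bibitem{bimm26} D. A. Bini, B. Iannazzo, B. Meini and J. Meng, \emph{Component-wise accurate computation of the square root of an M-matrix}, arXiv:2605.21679 (2026).

\bibitem{calo11} J. R. Cardoso and A. F. Loureiro, \emph{On the convergence of Schr\"oder iteration functions for $p$th roots of complex numbers}, Appl. Math. Comput. 217 (2011), 8833--8839.

\bibitem{dll82} H. D\'ecoste, G. Labelle and P. Leroux, \emph{Une approche combinatoire pour l'it\'eration de Newton--Raphson}, Adv. in Appl. Math. 3 (1982), 407--416.

\bibitem{ekl10} J. Esparza, S. Kiefer and M. Luttenberger, \emph{Computing the least fixed point of positive polynomial systems}, SIAM J. Comput. 39 (2010), 2282--2335.

\bibitem{etya09} K. Etessami and M. Yannakakis, \emph{Recursive Markov chains, stochastic grammars, and monotone systems of nonlinear equations}, J. ACM 56 (2009), Article 1.

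\bibitem{guo10} C.-H. Guo, \emph{On Newton's method and Halley's method for the principal $p$th root of a matrix}, Linear Algebra Appl. 432 (2010), 1905--1922.

\bibitem{guo13} C.-H. Guo, \emph{Monotone convergence of Newton-like methods for $M$-matrix algebraic Riccati equations}, Numer. Algorithms 64 (2013), 295--309.

\bibitem{guhi07} C.-H. Guo and N. J. Higham, \emph{Iterative solution of a nonsymmetric algebraic Riccati equation}, SIAM J. Matrix Anal. Appl. 29 (2007), 396--412.

\bibitem{gulu20} C.-H. Guo and D. Lu, \emph{A study of Schr\"oder's method for the matrix $p$th root using power series expansions}, Numer. Algorithms 83 (2020), 265--279; arXiv:1807.04251.

\bibitem{lugu18} D. Lu and C.-H. Guo, \emph{Monotonicity and positivity of coefficients of power series expansions associated with Newton and Halley methods for the matrix $p$th root}, Linear Algebra Appl. 556 (2018), 131--143.

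\bibitem{orrh70} J. M. Ortega and W. C. Rheinboldt, \emph{Iterative Solution of Nonlinear Equations in Several Variables}, Academic Press, New York, 1970.

\bibitem{pss12} C. Pivoteau, B. Salvy and M. Soria, \emph{Algorithms for combinatorial structures: well-founded systems and Newton iterations}, J. Combin. Theory Ser. A 119 (2012), 1711--1773.

\bibitem{schr70} E. Schr\"oder, \emph{Ueber unendlich viele Algorithmen zur Aufl\"osung der Gleichungen}, Math. Ann. 2 (1870), 317--365.

\bibitem{wzh90} X. Wang, S. Zheng and D. Han, \emph{Convergence on Euler's series, the iterations of Euler's and Halley's families} (in Chinese), Acta Math. Sinica 33 (1990), 721--738.

\bibitem{ziet14} K. Zi\c{e}tak, \emph{The dual Pad\'e families of iterations for the matrix $p$th root and the matrix $p$-sector function}, J. Comput. Appl. Math. 272 (2014), 468--486.

\end{thebibliography}

\end{document}
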